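# The Exact Cumulant Order for Causal Effect Identification with a Single Proxy in lvLiNGAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cumulants are needed to identify a causal effect in a latent variable linear non-Gaussian acyclic model (lvLiNGAM) with one proxy and $l$ latent confounders. Tramontano et al. (2025) showed that order $l+\sqrt{2l}+O(1)$ suffices, and known uniqueness results for a single tensor give $\sqrt{6l}+O(1)$. We prove a necessary and sufficient condition for every $l$, whether or not the proxy affects the treatment or the outcome. The minimal order is $\sqrt{2l}+(8l)^{1/4}+O(1)$. We also express the effect as a ratio of two determinants, and we give a sharp bound that requires no genericity.

## 1 Introduction

Observational studies rarely measure every common cause of a treatment and an outcome, and an unmeasured one usually leaves the causal effect undetermined. Parametric assumptions can restore identifiability. In lvLiNGAM (Hoyer et al., 2008), it is known which effects the whole observational distribution determines (Salehkaleybar et al., 2020; Tramontano et al., 2024). Cumulants offer a way to turn such results into estimators. Their sampling error grows quickly with their order, so the smallest sufficient order matters.

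Tramontano et al. (2025, Thms. 3.4 and 3.5) consider $l$ latent confounders and a single proxy, which may affect the treatment. They prove that the effect is generically identifiable from the cumulants of order at most
$$k(l)=l+2+\left\lceil(-3+\sqrt{8l+17})/2\right\rceil ,$$
and they raise the question of whether lower orders suffice. Their method uses two observed variables at a time.

A better bound follows from Chiantini et al. (2017, Thm. 1.1). For $k\ge3$, a general ternary form of degree $k$ and rank $r<\frac13\binom{k+2}{2}$ has a unique decomposition, unless $(k,r)=(6,9)$. Applied to one cumulant tensor with $r=l+3$, this gives order $\sqrt{6l}+O(1)$. We find the exact order by using all three variables and all orders jointly.

### 1.1 Contribution

1. We characterize the pairs $(k,l)$ for which the first $k$ cumulants generically identify the effect (Theorem 3.2). This covers both graphs of Tramontano et al. (2025) and the two graphs in which the proxy affects the outcome. It includes the boundary case with as many equations as unknowns, which a dimension count cannot decide.
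2. We give a determinantal formula that uses order $\sqrt{2l}+(6l)^{1/3}+O(1)$ (Theorem 3.6). For $l\le2$ it uses order three. This corrects Theorem 3.6 of Tramontano et al. (2025), which states that order three is insufficient for $l=1$.
3. We show that order $l+2$ suffices under explicit conditions in place of genericity. This is sharp when the proxy affects the treatment (Theorem 3.8).

The table compares the generic orders when the proxy affects only the treatment.

| $l$ | 1 | 2 | 3 | 5 | 7 | 10 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|---|
| Tramontano et al. (2025) | 4 | 6 | 7 | 10 | 12 | 16 | 28 | 115 | 1046 |
| From Chiantini et al. (2017) | 4 | 5 | 5 | 6 | 7 | 8 | 11 | 24 | 77 |
| Determinantal formula | 3 | 3 | 5 | 5 | 6 | 8 | 10 | 21 | 62 |
| **Minimal order** | 3 | 3 | 4 | 5 | 6 | 6 | 9 | 18 | 52 |

## 2 Problem Definition

### 2.1 Notation

We write $x_+=\max(x,0)$. The forms of degree $d$ in $(z,t,y)$ make up a space of dimension $n_d=\binom{d+2}{2}$. It is dual to the space of symmetric tensors of order $d$ through $\langle f,P^{\otimes d}\rangle=f(P)$. Tuples $(f_2,\dots,f_k)$ are paired with tuples of tensors by summing over $d$. A single form is viewed as a tuple with one nonzero component.

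Nonzero vectors also denote points of the projective plane. We write $\Lambda$ for the line $z=0$.

### 2.2 Model

The proxy $Z$, treatment $T$ and outcome $Y$ satisfy
$$Z=\sum_{j=1}^lL_j+N_Z,\qquad T=aZ+\sum_{j=1}^l\alpha_jL_j+N_T,\qquad Y=\beta T+cZ+\sum_{j=1}^l\gamma_jL_j+N_Y .$$
The variables $L_j,N_Z,N_T,N_Y$ are independent and non-Gaussian. As in Tramontano et al. (2025), each latent variable is scaled to have coefficient one on $Z$.

There are four graphs. We set $a=0$ if $Z\to T$ is absent and $c=0$ if $Z\to Y$ is absent. Let $e\in\{0,1,2\}$ be the number of these edges that are present.

With $\alpha_0=\gamma_0=0$, the columns of the mixing matrix are
$$E=(0,0,1),\qquad Q_\beta=(0,1,\beta),\qquad P_j=(1,t_j,y_j)\quad(0\le j\le l),$$
where $t_j=a+\alpha_j$ and $y_j=\beta t_j+c+\gamma_j$. The cumulant tensor of order $d$ of $(Z,T,Y)$ is
$$C^{(d)}=\sum_{j=0}^l\omega_{j,d}P_j^{\otimes d}+\omega_{T,d}Q_\beta^{\otimes d}+\omega_{Y,d}E^{\otimes d}.\tag{1}$$
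The *weights* $\omega$ are the exogenous cumulants, and index $0$ refers to $N_Z$.

We use coordinates $\theta=(\beta,\xi)$. Here $\xi$ consists of the weights, the pairs $(t_j,y_j)$ with $j\ge1$, and those of $a,c$ that are free. Put $\Phi(\theta)=(C^{(2)},\dots,C^{(k)})$.

### 2.3 Identifiability

A *competitor* of $\theta$ is a real parameter $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ and $\beta'\ne\beta$. The effect is *generically identifiable from the first $k$ cumulants* if the parameters that have a competitor form a Lebesgue null set.

This definition, taken from Tramontano et al. (2025), allows arbitrary real weights. We call a parameter *realizable* if its weights are cumulants of nondegenerate non-Gaussian variables.

**Remark 2.1 (Realizability).** Suppose that $\theta$ and a competitor have positive weights of order two. Multiplying all their higher-order weights by $\varepsilon>0$ preserves $\Phi(\theta)=\Phi(\theta')$. For small $\varepsilon$, both parameters, and all nearby ones, are then realizable. Indeed, set the cumulants above order $k$ to zero. The resulting moments up to order $2k$ are close to Gaussian moments, so their Hankel matrix is positive definite. Such moments belong to a finitely supported law (Curto and Fialkow, 1991).

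## 3 Main Results

Our proofs rely on the following part of the Alexander–Hirschowitz theorem.

**Theorem 3.1** (Alexander and Hirschowitz, 1995; see Brambilla and Ottaviani, 2008). *If $3\delta<n_d$, the ternary forms of degree $d$ that are singular at $\delta$ general points form a space of dimension $n_d-3\delta$.*

### 3.1 The Exact Order

Define
$$h_d=\binom{d+2}{2}-l-3,\qquad \Delta=\Delta(k,l)=\sum_{d=2}^k(h_d)_+-2l-e .$$
Order $d$ supplies $n_d$ equations and introduces $l+3$ weights, and there are $2l+e$ coefficients besides $\beta$. Thus $\Delta=1$ is the case with as many effective equations as unknowns.

**Theorem 3.2.** *Let $l\ge1$ and $k\ge2$. In each of the four graphs, $\beta$ is generically identifiable from the first $k$ cumulants if and only if*
$$\Delta(k,l)\ge2\qquad\text{or}\qquad(k,l)=(3,2).$$
*In every other case, all parameters in some nonempty open set are realizable and have realizable competitors. If in such a case $\Delta\le0$, then for generic $\theta$ every value near $\beta$ is compatible with $\Phi(\theta)$.*

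**Corollary 3.3.** *The minimal order is $\sqrt{2l}+(8l)^{1/4}+O(1)$.*

*Proof.* Put $x=\sqrt{2l+6}$, so that $h_d=\frac12((d+\frac32)^2-x^2)-\frac18$. If $k+\frac32=x+\tau$ with $0\le\tau=O(\sqrt x)$, then $\Delta=\frac12x\tau^2-x^2+O(x^{3/2})$. As $\Delta$ is nondecreasing in $k$, the threshold is at $\tau=\sqrt{2x}+O(1)$. ∎

To prove the theorem, we study the annihilator $W(\theta)$ of the image of $\partial_\xi\Phi(\theta)$. By (1), it consists of the tuples $f=(f_d)$ such that
$$f_d(E)=f_d(Q_\beta)=f_d(P_0)=\dots=f_d(P_l)=0\quad\text{for all }d,\tag{2}$$
$$\sum_d\omega_{j,d}\,\partial_vf_d(P_j)=0.\tag{3}$$
For $j\ge1$, condition (3) is imposed in both directions $v=Q_\beta$ and $v=E$. For $j=0$, it is imposed with $v=Q_\beta$ if $Z\to T$ is present, and with $v=E$ if $Z\to Y$ is present. So (3) consists of $2l+e$ equations, and $\dim W\ge\Delta$.

Define linear maps on $W$ by
$$\rho_b(f)=\left(\frac{f_d(0,1,b)}{b-\beta}\right)_{2\le d\le k}.$$
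By (2) they are polynomial in $b$, and $\rho_\beta(f)=(\partial_yf_d(Q_\beta))_d$. Neither $W$ nor $\rho_b$ depends on $\omega_T=(\omega_{T,d})_d$.

For $k\ge4$, call $l$ *critical* if it is the largest value with $\Delta\ge2$, satisfies $\Delta=1$, or is the smallest value with $\Delta\le0$. For $k=2$ and $k=3$, the critical values are $l=1$ and $l=3$, respectively. The next two lemmas are proved in Appendix B.

**Lemma 3.4.** *Let $l$ be critical and $\theta$ generic. If $\Delta\le0$, then $W=0$. If $\Delta\ge2$, then $\rho_\beta$ has rank at least two, and $\rho_b\ne0$ for every $b$.*

**Lemma 3.5.** *Let $k\ge4$ and $\Delta=1$. There exist a real $\xi_0$, real forms $g,g'$ of equal degree, and real numbers $b_1\ne b_2$ with the following properties.*

1. *At $\xi_0$ we have $a=c=0$ and $\omega_T=0$, and the other weights of order two are positive. The matrices $E^{\otimes2},P_0^{\otimes2},\dots,P_l^{\otimes2}$ span the symmetric matrices.*
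2. *The function $\psi(b)=g(Q_b)/g'(Q_b)$ has simple zeros at $b_1$ and $b_2$.*
3. *For $b$ near $b_1$ or $b_2$, the space $W(b,\xi_0)$ is spanned by $g-\psi(b)g'$.*

*Proof of Theorem 3.2.* Adding the same arbitrary latent variable to a parameter and its competitor gives such a pair for $l+1$. Hence the negative statements pass from $l$ to $l+1$, and generic identifiability passes from $l+1$ to $l$. Theorem 3.6 below covers $k=3$ with $l\le2$. Since $\Delta$ is strictly decreasing in $l$, it remains to treat critical $l$.

*Case $\Delta\le0$.* By Lemma 3.4, $\partial_\xi\Phi$ is generically surjective. The implicit function theorem gives, for every $\beta'$ near $\beta$, a nearby $\xi'$ with $\Phi(\beta',\xi')=\Phi(\theta)$. Taking positive variances and applying Remark 2.1 completes this case.

*Case $\Delta\ge2$.* Let $\mathcal V$ be the Zariski closure of the image of $\Phi$. For generic $\theta$, the tangent space of $\mathcal V$ at $C=\Phi(\theta)$ is the image of $d\Phi(\theta)$. Its annihilator is the kernel of the functional $\lambda\in W^*$ given by
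$$\lambda(f)=\langle f,\partial_\beta\Phi\rangle=\omega_T^\top\rho_\beta(f)+a\sum_d\omega_{0,d}\,\partial_yf_d(P_0).\tag{4}$$

Let $\theta'$ be any competitor. Varying $\omega'_{T,d}$ shows that $\mathcal V$ contains the line through $C$ with direction $Q_{\beta'}^{\otimes d}$. This direction is therefore tangent, for every $d$. Hence $\ker\lambda\subseteq\ker\rho_{\beta'}$. As $\rho_{\beta'}\neq0$, it follows that $\rho_{\beta'}$ has rank one and that $\lambda$ lies in its row space.

Now fix generic values of all coordinates except $\omega_T$. Since $\rho_\beta$ has rank at least two, only finitely many $\rho_b$ have rank one. A competitor thus forces $\lambda$ into one of finitely many fixed lines of $W^*$. By (4), the affine map $\omega_T\mapsto\lambda$ has rank at least two, so this happens only for a null set of $\omega_T$. The set of parameters with a competitor is semialgebraic, and it is null by Fubini's theorem.

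*Case $\Delta=1$.* Take the objects of Lemma 3.5. By property 1, $C_0=\Phi(b,\xi_0)$ does not depend on $b$. Hence
$$\Psi(s,b,\eta)=s^{-1}\big(\Phi(b,\xi_0+s\eta)-C_0\big)$$
is a polynomial map, with $\Psi(0,b,\eta)=\partial_\xi\Phi(b,\xi_0)\eta$.

Choose a real $w$ with $\langle g,w\rangle=0$ and $\langle g',w\rangle=1$. By property 3, the image of $\partial_\xi\Phi(b_i,\xi_0)$ is the hyperplane $g^\perp$. So there are $\eta_i$ with $\Psi(0,b_i,\eta_i)=w$, for $i=1,2$. By property 1, we may take the $\omega_{T,2}$-coordinate of $\eta_i$ to be $1$.

Differentiating the identity $\langle g-\psi(b)g',\Psi(0,b,\eta_i)\rangle=0$ at $b_i$ gives
$$\langle g,\partial_b\Psi(0,b_i,\eta_i)\rangle=\psi'(b_i)\ne0 .$$
Thus $\Psi(0,\cdot,\cdot)$ is a submersion at both points $(b_i,\eta_i)$. For small $s>0$, the equation $\Psi(s,\cdot,\cdot)=w$ has nearby real solutions $(b_i(s),\eta_i(s))$ at which the map is still a submersion.

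The parameters $\theta_i=(b_i(s),\xi_0+s\eta_i(s))$ have equal cumulants, different effects and positive variances. Since $\Phi$ is a submersion at $\theta_2$, every parameter near $\theta_1$ has a competitor near $\theta_2$. Remark 2.1 completes the proof. ∎

### 3.2 A Determinantal Formula

For a monomial $m$, let $\kappa(m)=\langle m,C^{(\deg m)}\rangle$. For example, $\kappa(z^2t)=\operatorname{cum}(Z,Z,T)$.

Let $u$ and $v$ be minimal with $\binom{u+2}2\ge l+1$ and $\binom{v+3}3\ge l+2$. Choose distinct monomials $p_0=z^u,p_1,\dots,p_l$ of degree $u$. Choose also distinct monomials $q_T=1,\ q_0=z,\ q_1,\dots,q_l$ of degree at most $v$. For $m\in\{t^{u+1},t^uy\}$, let $M(m)$ be the square matrix with rows
$$\big(\kappa(q_izp_0),\ \dots,\ \kappa(q_izp_l),\ \kappa(q_im)\big),\qquad i\in\{T,0,\dots,l\}.$$

**Theorem 3.6.** *In each of the four graphs, every parameter satisfies*
$$\det M(t^uy)=\beta\,\det M(t^{u+1}),$$
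*and $\det M(t^{u+1})$ is generically nonzero. Hence $\beta$ is generically identifiable from the first $u+v+1$ cumulants. For $l\le2$, this order is three.*

*Proof.* Write $P_T=Q_\beta$. All monomials in $M(m)$ vanish at $E$, so (1) gives $M(m)=K\,G(m)$. Here
$$K_{ij}=\omega_{j,\,u+1+\deg q_i}\;q_i(P_j),\qquad j\in\{0,\dots,l,T\}.$$
For $0\le j\le l$, row $j$ of $G(m)$ is $(p_0(P_j),\dots,p_l(P_j),m(P_j))$. Its last row is $(0,\dots,0,m(Q_\beta))$. Therefore
$$\det M(m)=\det K\cdot\det\big(p_i(P_j)\big)_{0\le i,j\le l}\cdot m(Q_\beta),$$
which proves the identity.

Distinct monomials of equal degree are linearly independent functions on the plane $z=1$. Thus any independent set of their evaluation vectors can be completed to a basis by evaluations at general points. Since $p_0(P_0)=1$, the middle factor is a nonzero polynomial.

For $K$, set $\omega_{j,d}=1$ if $d=u+1+\deg q_j$, and $\omega_{j,d}=0$ otherwise. Then $K$ splits into square blocks according to $\deg q_i$. The block of degree zero is $(1)$. The others are generically invertible by the same argument, using $q_0(P_0)=1$. So $\det K$ is a nonzero polynomial as well. ∎

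**Example 3.7 (One confounder).** For $l=1$, the formula reads
$$\beta=\frac{\det\begin{pmatrix}\kappa(z^2)&\kappa(zt)&\kappa(ty)\\ \kappa(z^3)&\kappa(z^2t)&\kappa(zty)\\ \kappa(z^2t)&\kappa(zt^2)&\kappa(t^2y)\end{pmatrix}}{\det\begin{pmatrix}\kappa(z^2)&\kappa(zt)&\kappa(t^2)\\ \kappa(z^3)&\kappa(z^2t)&\kappa(zt^2)\\ \kappa(z^2t)&\kappa(zt^2)&\kappa(t^3)\end{pmatrix}}.$$
The denominator equals
$$\alpha_1\big[\alpha_1\omega_{T,2}\omega_{0,3}\omega_{1,3}+\omega_{T,3}(\omega_{0,2}\omega_{1,3}-\omega_{1,2}\omega_{0,3})\big].$$
Theorem 3.6 of Tramontano et al. (2025) asserts, from a Gröbner basis computation, that three cumulants do not identify $\beta$ when $l=1$ and $Z\to T$ is present. We have not rerun that computation. The identity above can be checked by hand, and it shows that the assertion is incorrect.

### 3.3 Identification without Genericity

Generic statements may exclude cases of interest, such as symmetric noise. The next result has explicit hypotheses. Let $\mu$ be the largest multiplicity of a value in the list $0,\gamma_1,\dots,\gamma_l$. Thus $\mu=1$ when the direct effects of the confounders on $Y$ are nonzero and distinct.

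**Theorem 3.8.** *If $k\ge l+1+\mu$ and $\omega_{T,k}\ne0$, then every parameter with the same tensor $C^{(k)}$ has the same effect $\beta$. In particular, this applies to every $k\ge l+2$ when $\mu=1$.*

*If $Z\to T$ is present, the bound $l+2$ is sharp. There are two realizable parameters with $\mu=1$ and all weights nonzero that have different effects and the same first $l+1$ cumulants.*

*Proof.* Suppose that $\theta'$ has the same $C^{(k)}$ and that $\beta'\ne\beta$. List the $2l+4\le2k$ points $P_j,P'_j,E,Q_{\beta'}$, with repetitions. Group them by the line joining them to $Q_\beta$. Since $P_j$ lies on $y-\beta t=(c+\gamma_j)z$, each group has at most $l+1+\mu\le k$ entries.

Number the entries so that each group is consecutive. Entries $i$ and $i+k$ then lie in different groups. So for each $i\le k$, some line contains those of these two entries that exist and avoids $Q_\beta$. Let $f$ be the product of the equations of these $k$ lines. Then $\langle f,C^{(k)}\rangle$ equals $\omega_{T,k}f(Q_\beta)\ne0$ under $\theta$ and equals $0$ under $\theta'$, a contradiction.

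For sharpness, put $\pi(s)=(s^2-1,1,s)$ and choose $s_1=-1<s_2=1<s_3<\dots<s_{2l+4}$. The divided-difference coefficients $w_i=\prod_{j\ne i}(s_i-s_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2l+2$. Hence
$$\sum_{i\text{ odd}}|w_i|\,\pi(s_i)^{\otimes d}=\sum_{i\text{ even}}|w_i|\,\pi(s_i)^{\otimes d}\qquad(d\le l+1).$$
Add $E^{\otimes d}$ to both sides and scale the columns with $i\ge3$ to have first entry one. Both sides then have the form (1), with positive weights and with effects $-1$ and $1$.

The values of $y_j-\beta t_j$ are $1/(s_i-1)$ on the left and $1/(s_i+1)$ on the right, so $\mu=1$ on both sides. The two lines $P_0Q_\beta$ have different slopes. A common translation of the $(t,y)$-plane moves their intersection to the origin, which makes $c=0$ in both models. Now apply Remark 2.1. ∎

## 4 Estimation

For known $l$, Theorem 3.6 gives an estimator from an i.i.d. sample of size $n$.

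1. Compute the sample cumulants of order at most $k=u+v+1$.
2. Form the matrices $\widehat M(t^uy)$ and $\widehat M(t^{u+1})$.
3. Return $\hat\beta=\det\widehat M(t^uy)/\det\widehat M(t^{u+1})$.

Suppose that moments of order $2k$ are finite and that $\det M(t^{u+1})\ne0$. Near the population moments, $\hat\beta$ is then a smooth function of the sample moments. By the delta method, $\sqrt n(\hat\beta-\beta)$ converges to a centered normal law. No roots need to be computed or matched.

## 5 Related Work

Kivva et al. (2023) gave a moment formula for $l=1$ and $e=0$, which uses order three when the confounder is skewed. Schkoda et al. (2024) stack cumulants of several orders to find the $l+1$ candidate effects for a confounded pair. Tramontano et al. (2025) and Cai and Hara (2026) build on that result, and Nath and Yuan (2026) develop inference for such sets of candidates. In these pairwise methods, the order grows linearly with the number of confounders. Vollmer et al. (2026) treat a single proxy nonparametrically, assuming that its error mechanism is known.

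Equation (1) is a simultaneous Waring decomposition. Angelini et al. (2018) and Beorchia and Galuppi (2021) study the uniqueness of such decompositions for general complex forms, in particular for pairs of ternary forms. Roberts' classical theorem on a conic and a cubic, recalled in the former paper, agrees with Example 3.7. Our problem has arbitrarily many degrees and constrained columns, and it concerns one real parameter.

Several ideas in our proofs come from this literature.

- The description of $W$ is Terracini's lemma. Its use against competitors follows the tangency method of Chiantini and Ciliberto (2002).
- The case $\Delta=1$ is a real counterpart of the tangential projection argument of Mella (2006) and Angelini et al. (2018).
- Distributing points among summands, as in Appendix B, is a standard degeneration; see Abo et al. (2009).
- Theorem 3.6 uses stacked catalecticant matrices, as do Schkoda et al. (2024) and Angelini et al. (2018).
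- The product of lines in Theorem 3.8 is Castelnuovo's classical device.

## 6 Conclusion

We determined the minimal cumulant order for generic identification with a single proxy, for every number of confounders and each choice of edges out of the proxy. The determinantal estimator matches the leading term of this order, but it does not attain the exact order for all $l$. We have not studied its finite-sample behavior or the instrumental variable setting.

## Appendix A. Notions of Algebraic Geometry

We work over $\mathbb C$ unless stated otherwise. A property holds for *general* data if it holds on a nonempty Zariski open set. It then holds for almost all real data. We use three standard facts.

1. At a general point, the differential of a polynomial map surjects onto the tangent space of the closure of its image.
2. The kernel of a matrix with polynomial entries has minimal dimension on a Zariski open set, and it forms a vector bundle there.
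3. For an algebraic family of spaces of binary forms, having no common zero in $\mathbb P^1$ is a Zariski open condition.

An *affine point* is a point $(1,t,y)$, and gradients are taken in $(t,y)$. A *divisor* $D$ on $\Lambda$ is a finite sum of points, with repetition allowed.

For finite sets $A\subseteq X$ of affine points, let $U_d(X,A,D)$ be the space of forms $f$ of degree $d$ that vanish on $X$, are singular on $A$, and have $f|_\Lambda$ divisible by the equation of $D$. The quotient $\bar f$ is the *residual* of $f$. The *expected dimension* of this space is
$$\nu=n_d-|X|-2|A|-\deg D .$$

## Appendix B. Additional Proofs

We specialize the weights so that (2) and (3) split into blocks involving one or two degrees. Write $Q=Q_0$. Call a pair $(d,\delta)$ *free* if $3\delta<n_{d-1}$ or $(d,\delta)=(5,5)$.

### B.1 Blocks

**Lemma B.1.** *Let $d\ge2$, let $(d,|A|)$ be free, let $\deg D\le3$, and let $X$ be general. Put $U=U_d(X,A,D)$.*

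*(a) If $\nu\ge0$, then $\dim U=\nu$.*

*Suppose also that $\deg D<d$.*

*(b) If $\nu\ge3$, which is automatic for $X=A$, then the value and the two derivatives at a general point are independent functionals on $U$.*

*(c) If $\nu\ge2$, then the residuals of $U$ have no common zero on $\Lambda$.*

*Proof.* First let $X=A$. If $3|A|<n_{d-1}$, apply Theorem 3.1 in degrees $d$ and $d-1$. The two dimensions differ by $d+1$. So restriction to $\Lambda$ maps the forms of degree $d$ singular on $A$ onto all binary forms of degree $d$, with nonzero kernel. This gives (a) and (c).

If $(d,|A|)=(5,5)$, the quintics singular on $A$ form a space of dimension six. Let $q$ be the smooth conic through $A$; it avoids $D$. The cubics through $A$ form a space of dimension five. They restrict onto all binary cubics, since the kernel is spanned by $zq$. Multiplying them by $q$ shows that $D$ imposes independent conditions, which gives (a). It also shows that any common zero of the residuals lies on $q$.

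If there were such a zero, every $f\in U$ would meet $q$ with total multiplicity at least $11$. By Bézout's theorem, $f$ would be $q$ times a cubic through $A$ and $D$. Then $\dim U\le5-\deg D$, contradicting (a). So (c) holds. Note also that $zq^2\in U$.

In both cases, if $\deg D<d$, the space $U$ contains forms $f_1,f_2$ with independent restrictions to $\Lambda$, and a nonzero multiple $f_3$ of $z$. Suppose that $F(f_2/f_1,f_3/f_1)=0$ for an irreducible polynomial $F$. Restricting to $\Lambda$ gives $F(\cdot,0)=0$. So $F$ is proportional to its second variable, and $f_3=0$, a contradiction. The two ratios are therefore algebraically independent. Their differentials are independent at a general point, which gives (b).

Now add the points $R$ of $X\setminus A$ one at a time. A general $R$ imposes a condition on any nonzero space, so (a) persists.

For (b), fix a point where the three functionals are independent. If $\dim U\ge4$, their common kernel is nonzero, and a general $R$ imposes a condition on it. The three functionals thus remain independent on the forms vanishing at $R$.

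For (c), let $U$ satisfy (b) and (c). If imposing $R$ created a common zero $x$, then evaluation at $R$ would be proportional to the nonzero functional $f\mapsto\bar f(x)$. The latter functionals sweep out at most a curve in $\mathbb P(U^*)$, whereas evaluations sweep out a surface by (b). So this does not occur for general $R$. ∎

**Lemma B.2.** *Let $d<d'$, and let $D,D'\in\{E+Q,E+2Q\}$ satisfy $\deg D'\le\deg D<d$. Let $X$ be general, and let $A,A'\subseteq X$ be such that $(d,|A|)$ and $(d',|A'|)$ are free. Let $P\in X\setminus(A\cup A')$. If $U_d(X,A,D)$ and $U_{d'}(X,A',D')$ have positive expected dimension, then their gradients at $P$ together span $\mathbb C^2$.*

*Proof.* Impose further general points on each space until both expected dimensions are one. It suffices to show that the defining conditions on $(f,f')$, together with $\nabla f(P)+\nabla f'(P)=0$, are independent. This is an open condition, so one example is enough.

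Drop the condition at $E$. This leaves two spaces of dimension two. By Lemma B.1(b), applied before imposing $P$, the gradient at $P$ maps each of them isomorphically onto $\mathbb C^2$. Choose bases $f_1,f_2$ and $f_1',f_2'$ with $\nabla f_i(P)=\nabla f_i'(P)$.

By Lemma B.1(c), the ratios $f_1/f_2$ and $f_1'/f_2'$ restrict to rational functions on $\Lambda$ of respective degrees
$$d-\deg D+1<d'-\deg D'+1 .$$
They therefore differ at a general point $E'\in\Lambda$. So the two members vanishing at $E'$ have independent gradients at $P$. A linear change of $(t,y)$ that fixes $Q$ and sends $E'$ to $E$ gives the required example. ∎

### B.2 Distributing the Points

For now we allow $P_0$ to be any affine point in (2) and (3). The maps
$$(z,t,y)\mapsto(z,\ t+r_1z,\ y+r_2z+r_3t)$$
fix $E$ and send $Q_b$ to $Q_{b+r_3}$. They preserve the form of (2) and (3) and the properties in Lemma 3.4. Each orbit contains a configuration with $\beta=0$ and $P_0=(1,0,0)$, which is allowed in all four graphs. An invariant nonempty open set of configurations thus pulls back to a nonempty open set of parameters. So it suffices to prove Lemma 3.4 for $\beta=0$, general $X=\{P_0,\dots,P_l\}$, and general weights.

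Up to a projective transformation, $E,Q,P_0,\dots,P_l$ are then $l+3$ general points. Call $d\in\{2,\dots,k\}$ *active* if $h_d>0$. In every other degree, (2) forces $f_d=0$.

A *plan* assigns to each active $d$ a divisor $D_d\in\{E+Q,E+2Q\}$ and an integer *load* $m_d$. We require that $\deg D_d$ be nonincreasing in $d$ and that
$$0\le m_d\le h_d+2-\deg D_d,\qquad\sum_dm_d\le2l+e .$$
Each active $d$ must also satisfy one of two conditions.

- (P1) The load $m_d$ is even and $D_d=E+Q$.
- (P2) The pair $(d,\lfloor m_d/2\rfloor)$ is free, and $\deg D_d<d$ if $m_d$ is odd.

Let $W'\subseteq W$ consist of the tuples for which $f_d|_\Lambda$ is divisible by the equation of $D_d$ for each active $d$.

**Lemma B.3.** *For every plan, there are weights in $\{0,1\}$ such that, for general $X$,*
$$\dim W'\le\sum_{d\text{ active}}(h_d+2-\deg D_d-m_d).$$
*For each even load $m_d$, there is a set $A_d$ of $m_d/2$ points such that $\omega_{j,d}=0$ for $P_j\notin A_d$. In particular, $U_d(X,A_d,E+Q)\subseteq W$.*

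*Proof.* There are $l+\lfloor e/2\rfloor$ points that carry two equations in (3). From these, give each active degree its own set $A_d$ of $\lfloor m_d/2\rfloor$ points. Pair the degrees of odd load, and give each pair one further shared point. If one degree of odd load is left over, give it $P_0$ when $e=1$, and otherwise an unused point that carries two equations. The bound $\sum m_d\le2l+e$ ensures that there are enough points.

Put $\omega_{j,d}=1$ if $P_j$ was given to $d$, and $\omega_{j,d}=0$ otherwise. The equations for $W'$ split into blocks. We check that the equations counted by the loads are independent in each block.

For a degree of even load, the block is $U_d(X,A_d,D_d)$. Under (P2), use Lemma B.1(a). Under (P1), we have $3|A_d|\le n_d-2$. So Theorem 3.1 applies, and the remaining points are general.

For the leftover degree, start with $U_d(A_d,A_d,D_d)$. By Lemma B.1(b), the value and one prescribed derivative at the additional point are independent. The remaining points are again general.

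For a pair of degrees, use Lemmas B.1(a) and B.2. ∎

We need four types of plan. The divisors are $E+Q$ unless stated otherwise.

- **Type I**, for $\Delta\le0$. All loads are $m_d=h_d$.
- **Type II**, for $\Delta=1$. One marked degree has even load $m_d=h_d-1$, with $3m_d/2<n_{d-1}$. The other loads are $h_d$.
- **Type III**, for $\Delta\ge2$. The total load is $2l+e$, and $D_d=E+2Q$ in the two lowest active degrees.
- **Type IV**, for $\Delta\ge2$. The total load is $2l+e$. One marked degree $d\ge3$ has even load $m_d\le h_d-2$, with $(d,m_d/2)$ free.

**Lemma B.4.** *For critical $l$, plans of the applicable types exist, except possibly type IV for $(k,l,e)=(5,7,0)$. If $\Delta=1$, then $l\ge4$ and there are at least two active degrees.*

*Proof.* For $k\le6$, the table lists all critical cases. A star indicates the marked degree. The conditions are checked directly from $(n_2,\dots,n_6)=(6,10,15,21,28)$.

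| $k$ | $l$ | $e$ | active $d$ | $h_d$ | $\Delta$ | loads |
|---|---|---|---|---|---|---|
| 2 | 1 | all | 2 | 2 | $-e$ | I: $(2)$ |
| 3 | 3 | all | 3 | 4 | $-2-e$ | I: $(4)$ |
| 4 | 3 | 2 | 3, 4 | 4, 9 | $5$ | III, IV: $(2,6^*)$ |
| 4 | 4 | 0, 1 | 3, 4 | 3, 8 | $3-e$ | III: $(2,6+e)$; IV: $(2+e,6^*)$ |
| 4 | 4 | 2 | 3, 4 | 3, 8 | $1$ | II: $(2^*,8)$ |
| 4 | 5 | all | 3, 4 | 2, 7 | $-1-e$ | I: $(2,7)$ |
| 5 | 6 | 1, 2 | 3, 4, 5 | 1, 6, 12 | $7-e$ | III, IV: $(0,4^*,8+e)$ |
| 5 | 7 | 0 | 4, 5 | 5, 11 | $2$ | III: $(4,10)$ |
| 5 | 7 | 1 | 4, 5 | 5, 11 | $1$ | II: $(4^*,11)$ |
| 5 | 7 | 2 | 4, 5 | 5, 11 | $0$ | I: $(5,11)$ |
| 5 | 8 | 0, 1 | 4, 5 | 4, 10 | $-2-e$ | I: $(4,10)$ |
| 6 | 10 | all | 4, 5, 6 | 2, 8, 15 | $5-e$ | III: $(1,5+e,14)$; IV: $(0^*,6+e,14)$ |
| 6 | 11 | all | 4, 5, 6 | 1, 7, 14 | $-e$ | I: $(1,7,14)$ |

Let $k\ge7$ and $r=l+3$. Criticality gives $\Delta(k,l+1)\le1$. Keep only the top three degrees in this inequality, and use $n_k+n_{k-2}=2n_{k-1}+1$. This gives
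$$3n_{k-1}+1-3(r+1)\le2r-1,\qquad\text{so}\qquad 5r\ge3n_{k-1}-1 .$$
Thus $r\ge17$, every active degree is at least five, and $h_k\le\frac25n_{k-1}+k+\frac65$.

For $k\ge8$, this bound gives $\frac32h_k<n_{k-1}$, because $k^2-\frac{13}2k-9>0$. For $k=7$, we have $h_7\le19$, so $3\lfloor h_7/2\rfloor\le27<n_6$. On passing from $d$ to $d-1$, the quantity $3\lfloor h_d/2\rfloor$ drops by at least $3d/2$, while $n_{d-1}$ drops by $d$. Hence $3\lfloor h_d/2\rfloor<n_{d-1}$ for every active $d$. So (P2) holds for all loads within the stated bounds, and type I exists when $\Delta\le0$.

If $h_{k-2}\le0$, then $\Delta\le3k+1-(k(k-1)-6)<0$. So $\Delta\ge1$ implies that the top three degrees are active. Since $h_k-h_{k-2}=2k+1$ is odd, both parities occur among the active $h_d$.

For type II, mark a degree with $h_d$ odd. For type III, the upper bounds on the loads sum to $2l+e+\Delta-2$, which is enough. For type IV, mark a degree with $h_d$ even, give it load $\min(h_d-2,2l)$, and distribute the rest among the other active degrees. ∎

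### B.3 Proof of Lemma 3.4

The dimension bound in Lemma B.3 extends to general weights by semicontinuity. If $\Delta\le0$, a plan of type I gives $W=0$.

Let $\Delta\ge2$. A plan of type III gives $\dim W'\le\Delta-2$. Here $W'$ is the common kernel of two coordinates of $\rho_\beta$, and $\dim W\ge\Delta$. So $\rho_\beta$ has rank at least two.

It remains to show that the residuals of the components of $W$, with respect to $E+Q$, have no common zero. This condition is open on the set where $\dim W$ takes its minimal value $\Delta$. It thus suffices to find one example in that set. For a plan of type IV, Lemma B.3 gives $\dim W=\Delta$, and Lemma B.1(c) applies to the block of the marked degree.

In the remaining case $(k,l,e)=(5,7,0)$, use loads $(4,10)$ and divisors $E+Q$. Then $W$ is spanned by a quartic $g_4$ and a quintic $g_5$, and $P_0$ is given to neither degree. Dropping the condition at $P_0$ leaves two-dimensional spaces $U_4$ and $U_5$.

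By Lemma B.2, $g_4$ and $g_5$ have independent gradients at $P_0$. The rational map
$$P_0\mapsto([g_4],[g_5])\in\mathbb P(U_4)\times\mathbb P(U_5)$$
therefore has differential of rank two and is dominant. By Lemma B.1(c), a general $\bar g_4$ is nonzero, and a general $\bar g_5$ avoids its finitely many zeros. So for general $P_0$ there is no common zero. ∎

### B.4 Proof of Lemma 3.5

Take a plan of type II with marked degree $d$, and the weights from Lemma B.3. Since $l\ge4$, degree two is inactive, and $d\ge3$. For general $X$, the space $U=U_d(X,A_d,E)$ has dimension two. By Lemma B.1(c), its members have no common zero among the points $Q_b$.

We first choose a general real $X$ for which some $g\in U$ has two simple real zeros on $\{Q_b\}$. Another degree has positive load, so there is a point $R\in X\setminus A_d$. Fix general real positions for all the other points. The space $U^+=U_d(X\setminus\{R\},A_d,E)$ has dimension three.

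The kernel of the restriction of $U^+$ to $\Lambda$ is $z\,U_{d-1}(X\setminus\{R\},A_d,0)$. Since $3|A_d|<n_{d-1}$, Theorem 3.1 shows that its dimension is $(3-d)_+=0$. Let $V(b)\in\mathbb R^3$ be the vector of values at $Q_b$ of a real basis of $U^+$. Its coordinates are then linearly independent polynomials in $b$. Hence, for general real $b_1,b_2$,
$$\det\big(V(b_1),V(b_2),V'(b_i)\big)\ne0\qquad(i=1,2).$$
So the member of $U^+$ vanishing at $Q_{b_1}$ and $Q_{b_2}$ is unique up to scale, and both zeros are simple.

Take $R$ to be a real affine point close to $Q_{b_1}$ in the projective plane. The member $g$ of $U^+$ vanishing at $R$ and $Q_{b_2}$ lies in $U$. By continuity it still has two simple real zeros, which we again call $b_1,b_2$. Since $R$ ranges over an open set, $X$ can be chosen general.

Complete $g$ to a real basis $g,g'$ of $U$. Then $g'(Q_{b_i})\neq0$, and $\psi$ has simple zeros at $b_1$ and $b_2$. Translate $X$ so that $P_0=(1,0,0)$; this fixes $\Lambda$ pointwise.

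Define $\xi_0$ by these points, by $a=c=0$ and $\omega_T=0$, and by the weights of the plan in the active degrees. Set $\omega_{j,2}=\omega_{Y,2}=1$ for $0\le j\le l$, and set all remaining weights to zero. Property 1 holds because $l+2\ge6$ general points lie on no conic.

The form $g-\psi(b)g'$ vanishes at $Q_b$, at $E$ and on $X$, and it is singular on $A_d$. It therefore lies in $W(b,\xi_0)$. By Lemma B.3, this space has dimension one at $b=0$, and hence for all but finitely many $b$. Replacing $g$ by $g-\varepsilon g'$ for a small real $\varepsilon$ moves $b_1$ and $b_2$ off this finite set and keeps both zeros simple. Properties 2 and 3 follow. ∎
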